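# Where EM-DD goes when the query and value are misaligned

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the query-value model of multiple instance regression, a query direction selects one of the $n$ instances in a bag and a value direction turns that instance into the label. The linearized EM-DD iteration uses one vector for both tasks. When the two directions differ by an angle $\alpha$, simulations show it settling on a partly correct assignment. We ask what this assignment is and whether the iteration always finds it. For Gaussian instances and many bags we reduce the iteration exactly to a map of the circle. For every $n$ this map has one fixed point between the query and the value, which is also the best max-pooling predictor. As $n\to\infty$ its direction tends to the query, and the fraction of bags it assigns correctly tends to a constant $f_*\approx0.414$ that is the same for all $\alpha\in(0,\pi/2]$. Whether the iteration reaches it depends on $a\sim\sqrt{2\ln n}\,\tan\alpha$. It converges for small $a$, and the fixed point loses stability at a sharp threshold $a_c\approx3.4$. For large $a$ and almost every angle bounded away from $\pi/2$, the iteration converges to the *negative* of the query and the match fraction tends to zero. Damping restores convergence.

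## 1. Introduction

In multiple instance learning a label is attached to a bag of feature vectors, and the instance responsible for it is not observed [4, 14]. Levien [9] introduced a regression model in which the feature that selects the active instance differs from the feature that labels it. Bag $k\in[m]$ contains instances $\boldsymbol x^k_1,\dots,\boldsymbol x^k_n\in\mathbb R^d$, and

$$
\xi^*_k=\operatorname{argmax}_j\ \boldsymbol x^k_j\cdot\boldsymbol q^*,\qquad y_k=\boldsymbol x^k_{\xi_k^*}\cdot\boldsymbol v^*. \tag{1}
$$

Among the algorithms studied in [9] is a linearization of EM-DD [17], denoted $\widetilde{\rm EM}_1$. It starts from a uniformly random assignment $\boldsymbol\xi^{(0)}\in[n]^m$ and alternates regression with selection:

$$
\hat{\boldsymbol v}^{(t)}=\operatorname{argmin}_{\boldsymbol v}\sum_k\big(y_k-\boldsymbol x^k_{\xi^{(t)}_k}\cdot\boldsymbol v\big)^2,\qquad 
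\xi_k^{(t+1)}=\operatorname{argmax}_j\ \boldsymbol x_j^k\cdot\hat{\boldsymbol v}^{(t)}. \tag{2}
$$

Progress is measured by the *match fraction*, the proportion of bags with $\xi_k^{(t)}=\xi_k^*$.

Iteration (2) fits the max-pooling predictor $\max_j\boldsymbol x_j\cdot\boldsymbol v$, so it is misspecified unless $\boldsymbol q^*$ and $\boldsymbol v^*$ are aligned. Nevertheless, in the experiments of [9] its match fraction converges to a value below one, more quickly and reliably than that of the correctly specified iteration. This observation motivates the staged method proposed there. It also raises the question of this paper: *what is the partially correct assignment, and does the iteration always converge to it?*

### 1.1. Organization and contributions of this paper

- In Section 2 we compute the many-bag limit of (2) at every step. It is a circle map built from one function, the probability that two directions select the same instance.
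- In Section 3 we identify the partially correct assignment for every bag size (Theorem 3.1). For large bags its match fraction tends to a constant that does not depend on the misalignment angle (Theorem 3.3).
- Section 4 concerns the dynamics. We prove convergence at small angles (Theorem 4.1) and locate the loss of stability (Theorem 4.2). We then show that, for large bags, almost every angle leads the iteration to select the instance with the *lowest* true score (Theorem 4.3). Thus the misalignment that (2) tolerates is of exact order $(\ln n)^{-1/2}$. A damped iteration converges for every $n$ and every angle up to $\pi/2$ (Proposition 4.4).

Proofs are in Appendix B.

### 1.2. Related work

**1.2.1. The query-value model.** The theory in [9, §4] describes regression on an assignment that is uniformly random given its match fraction. As noted there, this covers only the first step of (2), since later assignments depend on the instances. Levien and GrandPre [10] study gradient flow for softmax pooling in a planted model where one direction both selects and labels.

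**1.2.2. Guarantees for max-type models.** Ghosh et al. [6] prove local convergence of alternating minimization for max-affine regression. Wang, Zarifis and Diakonikolas [16] prove convergence of Riemannian gradient descent on Gaussian max-pooling losses from a whole hemisphere. In both settings the label depends on the instances only through the maximal score. The phenomena below come from the part of the label that does not.

**1.2.3. Concurrent extremes.** Our match function is a sample concurrence probability in the sense of Dombry, Ribatet and Stoev [5]. Its limit $F$ under the Hüsler–Reiss scaling [8] is their formula for the Brown–Resnick model [5, Example 6]. The link between covariances of Gaussian maxima and coincidences of maximizers, and its study through Hermite expansions and hypercontractivity, are developed by Chatterjee [2]. Our uniqueness proof adapts the proof of the Gaussian B-inequality in [3].

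**1.2.4. One-dimensional dynamics.** Instability by period doubling is familiar for gradient descent with large steps; see for example [7]. To follow one prescribed orbit for almost every parameter, we compare derivatives in the parameter and in the state, as is done for tent maps in [1].

## 2. The iteration for many bags

### 2.1. Notation

Throughout, $n,d\ge2$ and the instances are i.i.d. ${\rm Normal}(0,I_d)$. Write $\boldsymbol w_\theta=\cos\theta\,\boldsymbol e_1+\sin\theta\,\boldsymbol e_2$. After rotating and rescaling,

$$
\boldsymbol q^*=\boldsymbol w_0,\qquad \boldsymbol v^*=\boldsymbol w_\alpha ,
$$

and we assume $0<\alpha\le\pi/2$. For a single bag, let $M_{\boldsymbol w}=\max_j\boldsymbol x_j\cdot\boldsymbol w$ and let $J(\boldsymbol w)$ be the maximizing index. As in [9], $\mu$ and $s$ are the first two moments of the maximum of $n$ standard normals. We use the standard facts

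$$
\pi^{-1/2}\le\mu\le\sqrt{2\ln n},\qquad \mu\sim\sqrt{2\ln n},\qquad \max(1,\mu^2)\le s\le\mu^2+1 .
$$

The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2. The match function

Define the even functions

$$
f(\theta)=\mathbb P\big(J(\boldsymbol w_\theta)=J(\boldsymbol q^*)\big),\qquad \Lambda(\theta)=-\sin\theta\,\frac{f'(\theta)}{f(\theta)},
$$

and put

$$
H(\theta)=f(\theta)\sin\theta,\qquad K(\theta)=s-\int_0^\theta H,\qquad G=K\cos\alpha+H\sin\alpha .
$$

Differentiating gives

$$
H'=f\,(\cos\theta-\Lambda),\qquad G'=f\,\big[\sin(\alpha-\theta)-\Lambda\sin\alpha\big]. \tag{3}
$$

**Lemma 2.1.**

(a) *On $[0,\pi]$, $f$ is convex and decreases strictly from $1$ to $0$, with $|f'|\le\mu/\sqrt\pi$. Moreover $f\Lambda\le1-f$ and $|H'|\le1$.*

(b) *$f(\theta)=\sum_{i\ge0}b_i\cos^i\theta$ with $b_i\ge0$ and $\sum_i b_i=1$.*

(c) *$\Lambda$ is positive and nondecreasing on $(0,\pi)$.*

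(d) *$f(\theta)\le e^{-\mu^2\theta^2/8}$ on $[0,\pi/2]$. There is an absolute constant $Z_0$ such that, if $\mu\ge Z_0$, then $\Lambda(\theta)\ge\mu\theta$ for $Z_0/\mu\le\theta<\pi$.*

### 2.3. The population map

With infinitely many bags, selecting along a unit vector $\boldsymbol w$ and then regressing produces

$$
T(\boldsymbol w)=\mathbb E\big[\boldsymbol x_{J(\boldsymbol w)}\boldsymbol x_{J(\boldsymbol w)}^T\big]^{-1}\,\mathbb E\big[y\,\boldsymbol x_{J(\boldsymbol w)}\big].
$$

The *population iteration* is $\boldsymbol w^{(0)}=\boldsymbol v^*$, $\ \boldsymbol w^{(t+1)}=T(\boldsymbol w^{(t)})/\|T(\boldsymbol w^{(t)})\|$.

**Theorem 2.2.** *For $|\theta|<\pi$,*

$$
T(\boldsymbol w_\theta)=\frac{G(\theta)}{s}\,\boldsymbol w_\theta+G'(\theta)\,\boldsymbol w_{\theta+\pi/2}. \tag{4}
$$

*Hence, as long as $G>0$ along the orbit, $\boldsymbol w^{(t)}=\boldsymbol w_{\theta^{(t)}}$ with*

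$$
\theta^{(0)}=\alpha,\qquad\theta^{(t+1)}=\Psi(\theta^{(t)}),\qquad\Psi(\theta)=\theta+\arctan\frac{sG'(\theta)}{G(\theta)}. \tag{5}
$$

*In that case, for fixed $n,d,t$ and $m\to\infty$, the direction of $\hat{\boldsymbol v}^{(t)}$ converges in probability to $\boldsymbol w^{(t)}$, and the match fraction of $\boldsymbol\xi^{(t+1)}$ converges in probability to $f(\theta^{(t)})$.*

The same bags are used at every step. Note that $T(\boldsymbol q^*)=\boldsymbol v^*$: the correct assignment yields the correct value vector, and selecting along that vector spoils the assignment.

## 3. The partially correct assignment

### 3.1. Every bag size

**Theorem 3.1.** *The equation*

$$
\sin(\alpha-\theta)=\Lambda(\theta)\sin\alpha \tag{6}
$$

*has exactly one solution $\theta^\dagger$ in $(0,\pi)$. It satisfies $\theta^\dagger<\alpha$, and $G'$ has the sign of $\theta^\dagger-\theta$ on $[0,\pi)$. The vector*

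$$
\boldsymbol v^\dagger=T(\boldsymbol w_{\theta^\dagger})=s^{-1}G(\theta^\dagger)\,\boldsymbol w_{\theta^\dagger}
$$

*is the unique minimizer over $\mathbb R^d$ of the max-pooling risk $\mathbb E(y-\max_j\boldsymbol x_j\cdot\boldsymbol v)^2$.*

So there is a single fixed direction between the query and the value, and its match fraction is $f(\theta^\dagger)$.

### 3.2. Large bags

The match function varies on the angular scale $1/\mu$. Let $R=\Phi/\phi$, and define

$$
F(z)=\int_{\mathbb R}\frac{d\zeta}{R(\zeta)+R(z-\zeta)},\qquad L(z)=-\frac{zF'(z)}{F(z)}. \tag{7}
$$

**Lemma 3.2.** *As $n\to\infty$, $f(z/\mu)\to F(z)$ with all derivatives, locally uniformly in $z>0$. The function $F$ is convex and log-concave, with $F(0)=1$, $F'(0)=-\pi^{-1/2}$ and $F'''\le F''/2$.*

Log-concavity gives $L'(z)\ge L(z)/z\ge\pi^{-1/2}$. For each $a\in(0,\infty]$ there is therefore a unique $z_a\in(0,\sqrt\pi]$ with

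$$
L(z_a)+z_a/a=1 .
$$

The point $z_*=z_\infty$ is the maximizer of $zF(z)$. Put $f_*=F(z_*)$.

**Theorem 3.3.** *Let $n\to\infty$ with $\mu\tan\alpha\to a\in(0,\infty]$. Then $\mu\theta^\dagger\to z_a$ and $f(\theta^\dagger)\to F(z_a)$. In particular, for every fixed $\alpha\in(0,\pi/2]$,*

$$
\theta^\dagger\sim\frac{z_*}{\sqrt{2\ln n}},\qquad f(\theta^\dagger)\to f_* .
$$

Numerically $z_*\approx1.37$ and $f_*\approx0.414$. The fitted "value" thus aligns with the query, yet it still selects the wrong instance in about 59% of the bags.

To see why the angle drops out, take $\theta=z/\mu$. On this scale $K$ varies by $O(\mu^{-2})$, while $H\approx zF(z)/\mu$. For any fixed $\alpha>0$ the term $H\sin\alpha$ eventually determines the maximizer of $G$.

## 4. Dynamics

The effective misalignment is $a=\mu\tan\alpha$. It compares the step of (5) near the query, which is of order $\tan\alpha$, with the width $1/\mu$ of the peak of $G$.

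### 4.1. Small misalignment

**Theorem 4.1.** *For every $n\ge2$, if $\tan\alpha\le1/(2\mu+4)$, then $\theta^{(t)}\to\theta^\dagger$.*

### 4.2. Loss of stability

**Theorem 4.2.** *There is a constant $a_c\in(0,\infty)$, independent of $d$, with the following property. Let $n\to\infty$ with $\mu\tan\alpha\to a\in(0,\infty)$. Then*

$$
\Psi'(\theta^\dagger)\to\chi(a):=1-F(z_a)\big(1+aL'(z_a)\big).
$$

*If $a<a_c$, then for large $n$ the point $\boldsymbol w_{\theta^\dagger}$ is a locally attracting fixed point of $T/\|T\|$ on $S^{d-1}$. If $a>a_c$, then $\chi(a)<-1$ and it is unstable for large $n$.*

The following values, like those of $z_*$ and $f_*$, come from numerical quadrature of (7). No proof uses them.

| $a$ | 1.5 | 3.1 | $a_c\approx3.4$ | 5.1 | $\infty$ |
|---|---|---|---|---|---|
| match fraction $F(z_a)$ | 0.63 | 0.54 | 0.53 | 0.49 | 0.41 |
| multiplier $\chi(a)$ | $-0.3$ | $-0.9$ | $-1$ | $-1.6$ | $-\infty$ |

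At the angle $\pi/4$ used in [9] we have $a=\mu$, which is still below $a_c$ at $n=1000$. This is consistent with the convergence seen there.

### 4.3. Collapse to the negative query

**Theorem 4.3.** *For every $\bar\alpha<\pi/2$ there is $a_1<\infty$ such that the following holds for all $n$ and $d$. For Lebesgue-almost every $\alpha\le\bar\alpha$ with $\mu\tan\alpha\ge a_1$,*

$$
\boldsymbol w^{(t)}\to-\boldsymbol q^*\qquad\text{and}\qquad f(\theta^{(t)})\to0 .
$$

The iteration ends up worse than its random initialization, whose match fraction is $1/n$.

The mechanism is an overshoot. The iterate drifts from the value towards the query, and its steps grow as more bags are matched. Eventually a step jumps over the peak of $G$. On the far side of the query the drift points away from it, all the way to $-\boldsymbol q^*$. An iterate that happens to land on the peak may be thrown back towards the value and start again. The proof shows that only a null set of angles can repeat this forever.

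### 4.4. Damping

Shorter steps prevent the overshoot.

**Proposition 4.4.** *Let $n\ge2$, $\alpha\in(0,\pi/2]$ and $0<\eta\le1/(2\mu+2)$. Starting from $\boldsymbol v^*$, repeatedly replace $\boldsymbol w$ by the normalization of $\boldsymbol w+\eta T(\boldsymbol w)$. Then the angle to $\boldsymbol q^*$ decreases to $\theta^\dagger$.*

By Theorem 3.3, the limiting match fraction of the damped iteration tends to $f_*$ at every fixed angle.

## 5. Conclusion

The partially correct assignment of linearized EM-DD is that of the best max-pooling predictor. For large bags its accuracy does not depend on the misalignment. The undamped iteration finds it when the angle is a small multiple of $(\ln n)^{-1/2}$, and for almost every angle beyond a large multiple it converges to the opposite of the query.

Our results take $m\to\infty$ before $t\to\infty$. They do not describe arbitrarily long runs on a fixed sample, where noise competes with the weak drift far from the query. Between the range of Theorem 4.1 and $a_c$ we prove only local attraction, and between $a_c$ and $a_1$ only instability. We have not made $a_1$ explicit or treated obtuse angles.

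## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\ \beta,\ a$ | query-value angle; $\tan\alpha$; $\mu\tan\alpha$ or its limit |
| $f,\ \Lambda$ | match function; $-\sin\theta\,f'/f$ |
| $F,\ L$ | their limits at $\theta=z/\mu$ |
| $H,\ K,\ G$ | $f\sin\theta$; $s-\int_0^\theta H$; $K\cos\alpha+H\sin\alpha$ |
| $T,\ \Psi,\ \theta^\dagger$ | population map; angle map; its fixed point in $(0,\alpha)$ |

## Appendix B. Proofs

### Proof of Lemma 2.1

(a) Project the bag onto the plane of $\boldsymbol e_1,\boldsymbol e_2$. The directions that select instance $j$ form an arc of length $\omega_j\le\pi$. Averaging over rotations gives

$$
f(\theta)=\frac1{2\pi}\,\mathbb E\sum_j(\omega_j-\theta)_+ .
$$

So $f$ is convex and $f(\pi)=0$. For $\theta<\pi$ a nonempty open set of bags gives a match, so $f(\theta)>0$ and $f$ is strictly decreasing. The quantity $-2\pi f'(0^+)$ is the expected number of vertices of the projected convex hull. By [15] it equals $2\sqrt\pi\,n(n-1)\int\phi^2\Phi^{n-2}=2\sqrt\pi\,\mu$. Convexity gives $f\Lambda\le\theta|f'|\le1-f$, and then (3) gives $|H'|\le1$.

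(b) Let $A\subset\mathbb R^n$ be the set where the first coordinate is largest. Then $f(\theta)=n\,\mathbb P(U\in A,V\in A)$, where $U,V$ are standard Gaussian vectors with coordinatewise correlation $\cos\theta$. Expand $1_A$ in Hermite polynomials and use $f(0)=1$. In particular $f$ is analytic on $(0,\pi)$.

(c) Positivity follows from (a). For monotonicity we use the key lemma of [3]: *if a probability measure has density $e^{-\varphi}$ with $\nabla^2\varphi\succeq I$, and $g$ is smooth with $g,\nabla g\in L^2$ and $\mathbb E\nabla g=0$, then $\operatorname{Var}g\le\frac12\mathbb E\|\nabla g\|^2$.*

Let $(p_j,r_j)$ be the planar coordinates of instance $j$ along and across $\boldsymbol w_{\theta/2}$, and put $\sigma=\ln\tan(\theta/2)$. Instance 1 is selected by both directions exactly when $(\boldsymbol p,e^\sigma\boldsymbol r)$ lies in the convex cone

$$
\Omega=\{(\boldsymbol p,\boldsymbol r):\ p_1-p_j\ge|r_1-r_j|\ \text{ for all }j\}.
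$$

Therefore

$$
f=n(2\pi)^{-n}e^{-n\sigma}\int_\Omega\exp\big(-\tfrac12\|\boldsymbol p\|^2-\tfrac12e^{-2\sigma}\|\boldsymbol r\|^2\big),\qquad 
\frac{d^2\ln f}{d\sigma^2}=\operatorname{Var}\|\boldsymbol r\|^2-2\,\mathbb E\|\boldsymbol r\|^2 .
$$

The moments here are under the standard Gaussian conditioned on $(\boldsymbol p,e^\sigma\boldsymbol r)\in\Omega$. This measure is invariant under $\boldsymbol r\mapsto-\boldsymbol r$, so $g=\|\boldsymbol r\|^2$ has $\mathbb E\nabla g=0$. Approximate the constraint by smooth convex penalties with the same symmetry and apply the lemma. It follows that $\ln f$ is concave in $\sigma$. Since $d\theta/d\sigma=\sin\theta$, we have $\Lambda=-d\ln f/d\sigma$, which is nondecreasing.

(d) For $\theta\le\pi/2$, Gaussian hypercontractivity [12, Ch. 11] gives $\mathbb P(U\in A,V\in A)\le n^{-2/(1+\cos\theta)}$. Hence $f(\theta)\le n^{-\tan^2(\theta/2)}\le e^{-\mu^2\theta^2/8}$.

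By (a), $f(1/\mu)\ge1-\pi^{-1/2}>e^{-1}$. For $\theta\le\pi/2$ and $z=\mu\theta>1$, part (c) then yields

$$
\frac{z^2}8-1\le\ln\frac{f(1/\mu)}{f(\theta)}=\int_{1/\mu}^\theta\frac{\Lambda(u)}{\sin u}\,du\le\frac\pi2\,\Lambda(\theta)\ln z .
$$

Thus $\Lambda(\theta)\ge2z$ once $z\ge Z_0$. For $\theta>\pi/2$ use $\Lambda(\theta)\ge\Lambda(\pi/2)\ge\pi\mu$. ∎

### Proof of Theorem 2.2

Let $\boldsymbol w$ be a unit vector at angle $\theta$ from $\boldsymbol q^*$, and let $\xi^*=J(\boldsymbol q^*)$. Condition on the first coordinates of all instances, which fixes $\xi^*$. Gaussian integration by parts in $x_{\xi^*,2}$ gives

$$
\mathbb E[x_{\xi^*,2}\,M_{\boldsymbol w}]=w_2f(\theta).
$$

By rotation invariance, $\mathbb E[M_{\boldsymbol q^*}M_{\boldsymbol w_{\theta+\epsilon}}]=\mathbb E[M_{\boldsymbol w_{-\epsilon}}M_{\boldsymbol w_\theta}]$. The derivative at $\epsilon=0$ is $-\mathbb E[x_{\xi^*,2}M_{\boldsymbol w_\theta}]=-H(\theta)$. Hence $\mathbb E[M_{\boldsymbol q^*}M_{\boldsymbol w}]=K(\theta)$. Since the maximum has variance at most one, this also shows

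$$
s-2\le K\le s. \tag{8}
$$

Now $y=M_{\boldsymbol q^*}\cos\alpha+x_{\xi^*,2}\sin\alpha$, so

$$
\mathcal G(\boldsymbol w):=\mathbb E[yM_{\boldsymbol w}]=K(\theta)\cos\alpha+w_2f(\theta)\sin\alpha . \tag{9}
$$

Almost surely $\nabla_{\boldsymbol w}M_{\boldsymbol w}=\boldsymbol x_{J(\boldsymbol w)}$. Thus $\mathbb E[y\boldsymbol x_{J(\boldsymbol w)}]$ has component $\mathcal G(\boldsymbol w)$ along $\boldsymbol w$, and its tangential part is the spherical gradient $\nabla_S\mathcal G$. Also $\mathbb E[\boldsymbol x_{J(\boldsymbol w)}\boldsymbol x_{J(\boldsymbol w)}^T]=I+(s-1)\boldsymbol w\boldsymbol w^T$. Therefore

$$
T(\boldsymbol w)=s^{-1}\mathcal G(\boldsymbol w)\,\boldsymbol w+\nabla_S\mathcal G(\boldsymbol w). \tag{10}
$$

As $\mathcal G(\boldsymbol w_\theta)=G(\theta)$, and $\mathcal G$ is even in each of $w_3,\dots,w_d$, this proves (4) and (5).

For the initialization, note that the bag mean $\bar{\boldsymbol x}$ is independent of the centered instances, which determine $\xi^*$. A uniform index $\xi$ therefore satisfies $\mathbb E[y\boldsymbol x_\xi]=\mathbb E[y\bar{\boldsymbol x}]=\boldsymbol v^*/n$. So $\hat{\boldsymbol v}^{(0)}\to\boldsymbol v^*/n$, in agreement with [9].

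For later steps, consider the bag statistics $\boldsymbol x_{J(\boldsymbol w)}\boldsymbol x_{J(\boldsymbol w)}^T$, $\ y\boldsymbol x_{J(\boldsymbol w)}$ and $1\{J(\boldsymbol w)=\xi^*\}$. They are almost surely continuous at each fixed $\boldsymbol w$ and are dominated by $1+\sum_j\|\boldsymbol x_j\|^2$. Under these conditions their sample means converge in probability, uniformly on the sphere, to continuous limits [11, Lemma 2.4]. Induction on $t$ finishes the proof. ∎

### Proof of Theorem 3.1

By Lemma 2.1(c), the bracket in (3) decreases strictly on $[0,\alpha]$ from $\sin\alpha$ to a negative value. It is negative on $[\alpha,\pi)$. This proves the claims about $\theta^\dagger$ and $G'$, and it gives $G(\theta^\dagger)>G(0)\ge0$.

By (9), $\mathcal G(\boldsymbol w)\le G(\theta)$ for $\boldsymbol w$ at angle $\theta\in[0,\pi]$ from $\boldsymbol q^*$, with equality only at $\boldsymbol w_\theta$. So $\boldsymbol w_{\theta^\dagger}$ is the unique maximizer of $\mathcal G$ on the sphere. Finally, the risk of $r\boldsymbol w$ with $r\ge0$ is $\mathbb Ey^2-2r\mathcal G(\boldsymbol w)+sr^2$. ∎

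### Proof of Lemma 3.2

*Convergence.* Let $\theta=z/\mu$, and condition on the planar coordinates $(x,\zeta)$ of the selected instance. With $\zeta'$ standard normal,

$$
f(\theta)=\iint n\phi(x)\phi(\zeta)(1-p)^{n-1}\,dx\,d\zeta,\qquad p=\mathbb E\big[1-\Phi\big(x-(\zeta'-\zeta)_+\tan\theta\big)\big].
$$

Choose $\hat\mu\sim\mu$ with $n\phi(\hat\mu)=\hat\mu$, and substitute $x=\hat\mu+u/\hat\mu$. Then $n\phi(x)\,dx=e^{-u-u^2/2\hat\mu^2}du$. Hence $n(1-\Phi(x))$ is at most $e^{-u}$ and tends to $e^{-u}$. By dominated convergence $np\to e^{-u}V$, where

$$
V=\mathbb Ee^{z(\zeta'-\zeta)_+}=\phi(\zeta)\big(R(\zeta)+R(z-\zeta)\big).
$$

The bound $1-p\le\Phi(x)$ dominates the integrand by probability densities that converge pointwise to a probability density, Gumbel times Gaussian. We may therefore pass to the limit, which gives $f(z/\mu)\to\int\phi/V=F(z)$. This form of $F$ also shows that $F(0)=1$ and $F'(0)=-\mathbb E(\zeta'-\zeta)_+=-\pi^{-1/2}$.

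On any compact subset of the sector $|\operatorname{Im}z|<\operatorname{Re}z$ we have $|\cos(z/\mu)|<1$ for large $n$. By Lemma 2.1(b), $f(z/\mu)$ is analytic and bounded by one there. Vitali's theorem gives locally uniform convergence of all derivatives.

*Shape.* The function $R(x)=\int_0^\infty e^{xu-u^2/2}du$ is increasing and log-convex. So the integrand in (7) is jointly log-concave in $(z,\zeta)$. Marginals of log-concave functions are log-concave [13], hence so is $F$.

Write $F(x_1+x_2)=\int(R_1+R_2)^{-1}d\zeta$ with $R_1=R(x_1+\zeta)$ and $R_2=R(x_2-\zeta)$. The integrand and its derivatives have Gaussian decay in $\zeta$. Applying $\partial_1\partial_2$ gives

$$
F''=\int\frac{2R_1'R_2'}{(R_1+R_2)^3}\,d\zeta>0 .
$$

Applying $\frac12(\partial_1+\partial_2)$ multiplies this integrand by

$$
\frac12\Big[\frac{R_1''}{R_1'}+\frac{R_2''}{R_2'}-3\,\frac{R_1'+R_2'}{R_1+R_2}\Big]. \tag{11}
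$$

Let $\rho=R'/R$ and $\tau=\rho'$. These are the mean and variance of ${\rm Normal}(x,1)$ conditioned to be positive, and $R''/R'=\rho+\tau/\rho$. Truncation gives $\tau\le1$, and log-concavity on a half-line gives $\tau\le\rho^2$.

Since $R$ and $\rho$ both increase, $(R_1'+R_2')/(R_1+R_2)\ge(\rho_1+\rho_2)/2$. So (11) is at most

$$
\frac12\sum_{i=1,2}\Big(\min(\rho_i,1/\rho_i)-\frac{\rho_i}2\Big)\le\frac12 ,
$$

which proves $F'''\le F''/2$. ∎

### Proof of Theorem 3.3

By Theorem 3.1, $\cos\theta-\Lambda(\theta)-\cot\alpha\sin\theta$ has the sign of $\theta^\dagger-\theta$. At $\theta=z/\mu$ it converges to $1-L(z)-z/a$, which has the sign of $z_a-z$. Hence $\mu\theta^\dagger\to z_a$, and Lemma 3.2 gives the match fraction. ∎

### Formulas for the angle map

For $\alpha<\pi/2$ put $\beta=\tan\alpha$, $\ \Gamma=G/\cos\alpha=K+\beta H$ and $D=s\Gamma'/\Gamma$. Then

$$
\Psi=\theta+\arctan D,\qquad\Gamma'=\beta H'-H,\qquad D'=\frac s\Gamma\Big(\Gamma''-\frac{\Gamma'^2}\Gamma\Big). \tag{12}
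$$

On $(0,\pi/2]$, Lemma 2.1(a) gives

$$
H''=f''\sin\theta+2f'\cos\theta-f\sin\theta\ \ge\ -2\mu/\sqrt\pi-\sin\theta. \tag{13}
$$

### Proof of Theorem 4.1

The hypothesis gives $\alpha\le\beta<1/5$ and $\mu\beta/\sqrt\pi<0.283$. On $(0,2\alpha]$ we have

$$
\Gamma\ge s-2\alpha^2\ge0.92\,s,\qquad|\Gamma'|\le\beta f+\beta f\Lambda\le\beta,\qquad-\Gamma''\le1+\beta(2\mu/\sqrt\pi+2\alpha)<1.65 .
$$

By (12), $D'>-1.85$, so $\Psi'>-1$ there. Also $\Psi(\theta)-\theta$ has the sign of $\theta^\dagger-\theta$. Together these give $|\Psi(\theta)-\theta^\dagger|<|\theta-\theta^\dagger|$ for every $\theta\ne\theta^\dagger$ in $[0,2\theta^\dagger]$. By compactness, every orbit starting in this interval converges to $\theta^\dagger$.

It remains to check that $\alpha\le2\theta^\dagger$. On $[0,\alpha]$ we have $\Lambda\le(1-f)/f\le0.283/0.717<1/2$. So (6) gives $\sin(\alpha-\theta^\dagger)\le\frac12\sin\alpha\le\sin(\alpha/2)$. ∎

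### Proof of Theorem 4.2

At $\theta^\dagger$ we have $\Gamma'=0$ and $\Gamma''=-f\,[\cos\theta+\beta(\sin\theta+\Lambda')]$. By (8), $s/\Gamma\to1$. Lemma 3.2 and Theorem 3.3 now give $\Psi'(\theta^\dagger)\to\chi(a)$, and $\chi(a)<1$.

*Directions outside the plane.* Regard the right side of (9) as a function of $(w_1,w_2)$, with $\theta=\arccos w_1$. At $\boldsymbol w_{\theta^\dagger}$ its gradient is a multiple of $\boldsymbol w_{\theta^\dagger}$. The second component shows that the multiple is $f\sin\alpha/\sin\theta^\dagger$. By (10), the Jacobian of $T/\|T\|$ acts on each of $\boldsymbol e_3,\dots,\boldsymbol e_d$ with eigenvalue

$$
1-\frac{s\beta f}{\Gamma\sin\theta^\dagger}\ \longrightarrow\ 1-\frac{aF(z_a)}{z_a}=1-F(z_a)\Big(1+a\frac{L(z_a)}{z_a}\Big)\in[\chi(a),1).
$$

It therefore suffices to show that $\chi$ crosses $-1$ exactly once.

*The crossing.* The map $z\mapsto a=z/(1-L(z))$ is an increasing bijection from $(0,z_*)$ to $(0,\infty)$. Under it, $-1-\chi$ has the sign of

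$$
Q(z)=\ln\frac{zFL'}{(2-F)(1-L)},
$$

which runs from $-\infty$ to $+\infty$. We show that $Q'>0$ at every zero of $Q$. We have

$$
zQ'=1-L+\frac{zL''}{L'}-\frac{FL}{2-F}+\frac{zL'}{1-L}.
$$

At a zero the last term equals $(2-F)/F$. This is at least $1+2L$, because convexity gives $F(1+L)\le1$. Since $F/(2-F)\le1$, we obtain $zQ'\ge2+zL''/L'$.

Put $\ell=-F'/F$. By Lemma 3.2, $\ell'\ge0$ and $F''/F\le\ell^2$, so

$$
\ell''=2\ell\ell'-F'''/F-\ell F''/F\ \ge\ -\ell^2/2-\ell^3 .
$$

As $L=z\ell$, we have $L'\ge\ell$ and $L''\ge z\ell''$. Therefore $zL''/L'\ge-(zL/2+L^2)>-2$, using $z<2$ and $L<1$. So $Q$ has exactly one zero, which defines $a_c$. ∎

### Proof of Theorem 4.3

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\bar\alpha$. We will choose a large $Z\ge Z_0$, and then $a_1$ large in terms of $Z$. Write $a=\mu\beta$. Since $\mu\ge a_1/\tan\bar\alpha$, the bag size is as large as we need. In particular (8) gives $s/2\le\Gamma\le2s$, so (5) is valid on all of $(-\pi,\pi)$ and $|D|\le C$.

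Fix an admissible angle $\alpha_0$. It suffices to treat the admissible $\alpha$ in a small interval $\mathcal A$ around $\alpha_0$, on which $\beta/\tan\alpha_0\in[5/6,6/5]$.

We have $(zF)''=F'(1-L)-FL'<0$ on $(0,z_*]$. Fix an absolute constant $z_0>z_*$ such that $(zF)''<0$ on $(0,z_0]$. Define the *core* and the *tail*

$$
\mathcal C=[-z_0/\mu,\ z_0/\mu],\qquad\mathcal T=[Z/\mu,\ \Theta],\qquad\Theta=\arctan(6\tan\alpha_0).
$$

For large $a_1$ the initial point $\alpha$ lies in $\mathcal T$.

**Step 1: orbits in $(-\pi,-Z/\mu]$ converge to $-\pi$.** Let $Z/\mu\le\vartheta<\pi$. By Lemma 2.1(d),

$$
\Gamma'(-\vartheta)=f(\vartheta)\big[\beta(\cos\vartheta-\Lambda(\vartheta))+\sin\vartheta\big]\le\beta f(\vartheta)\,[1-\mu\vartheta+\mu\vartheta/a]<0 .
$$

So the orbit decreases. We check that it cannot jump past $-\pi$. For $\vartheta\le\pi/2$ this holds because steps are shorter than $\pi/2$. For $\vartheta>\pi/2$, convexity bounds both $f(\vartheta)$ and $|f'(\vartheta)|\sin\vartheta$ by $|f'(\pi/2)|(\pi-\vartheta)$. Since $|f'(\pi/2)|\le\frac4\pi f(\pi/4)\to0$, we get $|D|<\pi-\vartheta$. The interval contains no fixed point, so the limit is $-\pi$.

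**Step 2: points with $z_0\le\mu|\theta|\le Z$ map into $(-\pi,-Z/\mu)$.** Since $(zF)'<0$ on $[z_0,Z]$, Lemma 3.2 gives $H'\le-c_Z$ here, for some $c_Z>0$ depending on $Z$. Then $\Gamma'\le-c_Z\beta+Z/\mu\le-c_Z\beta/2$. Hence $\mu\Psi\le Z-c\,c_Za<-Z$. Also $\Psi>-Z/\mu-\pi/2>-\pi$.

**Step 3: the core.** We claim $|H''|\ge c\mu$ on $\mathcal C\setminus\{0\}$. Pick $\delta>0$ with $L(\delta)<1/4$. For $\delta\le\mu\theta\le z_0$ the claim follows from Lemma 3.2. For $0<\mu\theta\le\delta$, Lemma 2.1(a,c) gives

$$
H''=f'(\cos\theta-\Lambda)-f(\sin\theta+\Lambda')\le\tfrac12f'(\delta/\mu)\le-c\mu .
$$

Negative $\theta$ follow because $H$ is odd. By (12) and the identity $\partial_\beta D=(s/\Gamma)(H'-H\Gamma'/\Gamma)$,

$$
|\Psi'|\ge c_1a,\qquad|\partial_\alpha\Psi|\le C\qquad\text{on }\mathcal C\setminus\{0\}, \tag{14}
$$

where $c_1>0$ does not depend on $Z$. Moreover $|\Gamma'|\le2\beta$ on $\mathcal C$. So $\Psi\le z_0\beta/a+\arctan4\beta\le\arctan5\beta\le\Theta$ there.

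**Step 4: the tail.** For $\theta\in\mathcal T$, let $N$ be a random integer with $\mathbb P(N=i)=b_i\cos^i\theta/f(\theta)$, and let $Y=N\tan\theta$. By Lemma 2.1(d),

$$
\mathbb EY=\Lambda/\sin\theta\ge\mu\ge Z/\theta .
$$

Since $\cos\theta\ge c$, for $k\le3$ we have

$$
\frac{(\cos^i\theta\sin\theta)^{(k)}}{\cos^i\theta\sin\theta}=(-i\tan\theta)^k+O\Big(\sum_{j<k}(i\tan\theta)^j\,\theta^{\,j-k}\Big).
$$

Averaging over $i$ and using $\mathbb EY^j\le\mathbb EY^k/(\mathbb EY)^{k-j}$ gives $(-1)^kH^{(k)}=(1+O(1/Z))\,H\,\mathbb EY^k$. Therefore, for $k=1,2,3$,

$$
(-1)^k\Gamma^{(k)}=(1+O(1/Z))\,\gamma_k,\qquad\gamma_k:=H\,\mathbb E\big[Y^{k-1}(1+\beta Y)\big].
$$

These quantities satisfy

$$
\gamma_2\ge\mu\gamma_1,\qquad\gamma_2^2\le\gamma_1\gamma_3,\qquad\gamma_1=H+\beta f\Lambda\le Cf(\theta/2)\le Ce^{-Z^2/32}.
$$

The first uses $\mathbb EY^2\ge(\mathbb EY)^2$, the second is Cauchy–Schwarz, and the third uses convexity and Lemma 2.1(d).

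Thus $\gamma_1$ is small and $\gamma_1\le\gamma_2\le\gamma_3$. Differentiating $D=s\Gamma'/\Gamma$ then shows $-D\asymp\gamma_1$, $\ D'\asymp\gamma_2$ and $-D''\asymp\gamma_3$. Consequently, on $\mathcal T$,

$$
\Psi(\theta)<\theta,\qquad\Psi'-1\asymp\gamma_2,\qquad\Psi''\le-c\gamma_3+C\gamma_1\gamma_2^2\le-(c-C\gamma_1^2)\gamma_3<0 . \tag{15}
$$

Also $|\partial_\alpha\Psi|\le C\gamma_1/\beta\le C\gamma_2/a$. Together with (14), this gives for large $a_1$

$$
|\partial_\alpha\Psi|\le\tfrac12\big(|\Psi'|-1\big)\qquad\text{on }(\mathcal C\setminus\{0\})\cup\mathcal T. \tag{16}
$$

By Steps 1–4 the orbit stays in $(-\pi,\Theta]$, and it converges to $-\pi$ if it ever leaves $\mathcal C\cup\mathcal T$. Call $\alpha$ *exceptional* if its orbit never leaves. Such an orbit visits $\mathcal C$ infinitely often, because $\theta-\Psi(\theta)$ is bounded below by a positive number on $\mathcal T$. It remains to show that the exceptional angles form a null set.

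**Step 5: passages through the tail.** A *passage of length $j$* is an orbit segment with $\theta_0,\dots,\theta_{j-1}\in\mathcal T$ and $\theta_j\in\mathcal C$. Let $p_j(\alpha)$ be the maximum of $1/(\Psi^j)'(\theta_0)$ over such passages, or zero if there are none. Thus $p_0=1$.

Extend $\Psi|_{\mathcal T}$ to the right with slope one. By (15) the extension is increasing and concave, has slope at least one, and lies below the diagonal. Put $x_0=z_0/\mu$ and $x_{i+1}=\Psi^{-1}(x_i)$. Step 2 shows that $x_1$ exists and is at least $Z/\mu$.

Let $\Delta_i=x_{i+1}-x_i$. For $i\ge1$ the chord over $[x_i,x_{i+1}]$ has slope $\Delta_{i-1}/\Delta_i\ge1$. By concavity, $\Psi'\ge\Delta_{i-1}/\Delta_i$ at all points of $\mathcal T$ that are at most $x_i$.

A passage of length $j\ge1$ has $\theta_{j-i}\le x_i$ for each $i\le j$. Multiplying the slopes gives $p_j\le\Delta_j/\Delta_0$. It also has $\theta_{j-1}>x_0$, which forces $x_{j-1}<\theta_0\le\Theta$. Summing over the possible $j$,

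$$
\sum_{j\ge0}p_j(\alpha_0)\le2+\frac\Theta{\Delta_0}\le2+\frac{6\mu\tan\alpha_0}{Z-z_0}.
$$

Choose $Z$, and then $a_1$, so that the right side is at most $\frac18c_1\mu\tan\alpha_0$. Each $p_j$ is upper semicontinuous by compactness, and only finitely many are nonzero near $\alpha_0$. After shrinking $\mathcal A$ we therefore have

$$
W:=\sum_j\sup_{\mathcal A}p_j\le\lambda/4,\qquad\text{where }\lambda:=\inf_{\mathcal A}c_1a .
$$

**Step 6: counting angles.** Let $P_t=\prod_{i<t}\Psi'(\theta^{(i)})$. While the orbit is in $(\mathcal C\setminus\{0\})\cup\mathcal T$, the chain rule gives

$$
\frac{d\theta^{(t)}}{d\alpha}=P_t\Big(1+\sum_{i<t}\frac{\partial_\alpha\Psi(\theta^{(i)})}{P_{i+1}}\Big).
$$

By (16) the sum is bounded in absolute value by $\frac12\sum_i(|P_i|^{-1}-|P_{i+1}|^{-1})\le\frac12$. Hence

$$
|d\theta^{(t)}/d\alpha|\ge|P_t|/2. \tag{17}
$$

Code the orbit by the three intervals $\mathcal T$, $\ \mathcal C_-=[-z_0/\mu,0)$ and $\mathcal C_+=(0,z_0/\mu]$. By (17) and induction, the angles in $\mathcal A$ with a given finite code form an interval, on which the next iterate is strictly monotone in $\alpha$. In particular, only countably many exceptional angles have an orbit that hits $0$.

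For every $r$, each other exceptional angle has a code beginning

$$
\mathcal T^{j_0}\,\mathcal C_\pm\,\mathcal T^{j_1}\,\mathcal C_\pm\cdots\mathcal T^{j_r}\,\mathcal C_\pm,\qquad j_i\ge0 .
$$

By (14) and (17), the interval of angles with this code has length at most $2|\mathcal C|\,\lambda^{-r}\prod_i\sup_{\mathcal A}p_{j_i}$. Summing over codes bounds the measure of the exceptional set by

$$
4|\mathcal C|\,W\,(2W/\lambda)^r\le4|\mathcal C|\,W\,2^{-r}.
$$

Letting $r\to\infty$ completes the proof. ∎

### Proof of Proposition 4.4

By (4), one step changes the angle by $\arctan\big(\eta G'/(1+\eta G/s)\big)$. On $(\theta^\dagger,\alpha]$ we have $G'<0$, and $G>0$ because $K\ge s-1\ge0$. By (13), $-G''=H'\cos\alpha-H''\sin\alpha\le2\mu+2$ there. The step is therefore negative, with length at most

$$
\eta|G'(\theta)|\le\eta(2\mu+2)(\theta-\theta^\dagger)\le\theta-\theta^\dagger .
$$

The angles decrease to a zero of $G'$ in $[\theta^\dagger,\alpha]$, which must be $\theta^\dagger$. ∎
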